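\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{A Two-Average Proof of the Regret Bounds\\ for the Risk-Averse Multi-Armed Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a risk-averse multi-armed bandit (MAB), a policy is judged by the empirical risk of all the costs it has paid. Xu, Haskell and Ye stated that an index-based policy has pseudo regret $O(\sqrt{\log n/n})$ under conditional value-at-risk (CVaR), mean-deviation and shortfall risk. We give a short proof in which the only concentration result is Hoeffding's inequality. For each risk measure, the estimation error is controlled by at most two ordinary sample averages. For CVaR we recover the original explicit bound and improve its order to $O(\log n/n)$, without a density assumption. The other two statements are not correct exactly as printed. We prove corrected versions, of order $O(1/\sqrt n)$ apart from one degenerate case, and give counterexamples to the printed ones.
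\end{abstract}

\section{Introduction}

In the multi-armed bandit (MAB), a player repeatedly selects one of several arms and pays a random cost drawn from the law of that arm. When the criterion is the mean, the classical solution is an index-based policy, which subtracts a confidence radius from each sample mean and selects the lowest result. Such a policy pulls sub-optimal arms $O(\log n)$ times in $n$ rounds, in expectation \citep{lai,auer}.

A risk-averse player replaces the mean by a risk measure. \citet{sani} treat the mean-variance criterion, and \citet{zimin} treat functions of the first two moments. \citet{xu}, abbreviated below as XHY, consider conditional value-at-risk (CVaR), mean-deviation (MD) and shortfall risk. Their main result consists of three theorems, each bounding the pseudo regret by $O(\sqrt{\log n/n})$. The argument has fourteen lemmas. It uses Bahadur representations of sample quantiles and of M-estimators, and it follows the quantile of the adaptively collected sample.

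The simplest alternative that we know combines continuity of the risk measure with a concentration theorem for the empirical distribution. \citet{cassel} develop it for general seminorms, \citet{prashanth} use the Wasserstein distance, and \citet{thomas} obtain CVaR confidence bounds from the Dvoretzky--Kiefer--Wolfowitz inequality. See \citet{tan} for a survey. The bandit results in these papers concern other indices and other notions of regret. In particular, \citet{cassel} reach $O(\log n/n)$ for CVaR under a density condition, against the more demanding benchmark of a finite-horizon oracle.

In this work, we show that neither the empirical distribution nor any sample quantile has to be controlled. Two averages per arm suffice. The central observation is that the empirical CVaR always lies between two sample averages, each of which is unbiased for the true CVaR. Hoeffding's inequality then bounds the number of sub-optimal pulls. The same averages bound the pseudo regret, because replacing $N$ out of $n$ observations changes an average by $O(N/n)$.

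Several ingredients come from earlier work, and we prove them where they are used. The counting argument is that of \citet{auer}, and the use of two averages extends the treatment of two moments by \citet{zimin}. Bounding the empirical CVaR from above by fixing the threshold is due to \citet{brown}. \citet{mhammedi} reduce its lower deviations to sample means through the optimal dual weight, which we also use. We join these two devices in the single deterministic inequality \eqref{eq:sandwich}. The moment estimate \eqref{eq:moment} appears in XHY, and the shortfall estimate is the usual argument for a monotone estimating equation \citep{huber}.

Section \ref{sec:model} describes the model and the policy. Section \ref{sec:main} states the three bounds and compares them with those of XHY. Section \ref{sec:proofs} contains the complete proofs, and Section \ref{sec:end} concludes. The appendix contains only counterexamples.

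\section{Risk-Averse MAB}\label{sec:model}

\subsection{Risk-averse MAB formulation}

There are $K\ge2$ arms with laws $P_1,\dots,P_K$ on $[0,M]$. The $i$th pull of arm $k$ costs $X_{k,i}\sim P_k$. These variables are independent, and they are defined whether or not the pull takes place. Let $P_{k,s}$ be the empirical law of $X_{k,1},\dots,X_{k,s}$. Let $T_k(n)$ be the number of pulls of arm $k$ in $n$ rounds, and let $Q_n$ be the empirical law of the $n$ costs actually paid. For a law $Q$ on $[0,M]$ we write $Qf=\int f(x)\,Q(dx)$.

A risk measure $\rho$ assigns a number to each law. Put $\rho_k=\rho(P_k)$. As in XHY, the arm of least risk is unique, and we denote it by $*$. Put $\Delta_k=\rho_k-\rho_*$ and $N=\sum_{k\ne *}T_k(n)$.

\begin{definition}
The pseudo regret after $n$ rounds is $R_n=\E\rho(Q_n)-\rho_*$.
\end{definition}

\subsection{Algorithm for the risk-averse MAB}

The policy RA-LCB of XHY first pulls every arm once. In each round $t>K$ it selects an arm $k$ that minimizes the index
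\[
\rho(P_{k,s_k})-\varepsilon(t,s_k),\qquad s_k=T_k(t-1).
\]
The radius $\varepsilon$ is specified below in terms of a parameter $\delta\in(0,1)$ and
\[
L_t=\log\frac{2t^2K}{\delta},\qquad L'_t=\log\frac{4t^2K}{\delta},\qquad r_t(s)=\sqrt{\frac{L_t}{2s}}.
\]
The proofs also apply if the horizon $n$ is known and $\varepsilon(n,s)$ is used in every round.

\section{Main results}\label{sec:main}

Each theorem specifies numbers $u_k=O(\log n)$, and its bound is expressed through
\[
U_n=\sum_{k\ne *}(u_k+1)+2\delta\log\frac nK=O(\log n).
\]

\subsection{Conditional value-at-risk}

\begin{definition}
For $\alpha\in[0,1)$ and $\beta=(1-\alpha)^{-1}$, the CVaR of $Q$ is
\[
\rho(Q)=\min_{0\le y\le M}Q\bigl[y+\beta(x-y)_+\bigr].
\]
\end{definition}
The minimum is attained at any $\alpha$-quantile of $Q$ \citep{ru}, so both the risk and its empirical estimate agree with those of XHY. The radius is
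\[
\varepsilon^C(t,s)=\bigl[\beta M(1-3\delta/t)+2(1+\beta)m\bigr]r_t(s).
\]
In XHY, $m$ bounds the reciprocal of each arm's density at its $\alpha$-quantile. Here $m\ge0$ is arbitrary and the laws need not have densities. Put $A=\beta M+2(1+\beta)m$.

\begin{theorem}\label{thm:cvar}
Let $u_k=2A^2L_n/\Delta_k^2+6M/\Delta_k$. For every $n>K$,
\[
R_n\le\frac{\beta M U_n}{n}=O\Bigl(\frac{\log n}{n}\Bigr).
\]
\end{theorem}

\subsection{Mean-deviation risk}

\begin{definition}
For $\gamma\ge0$ and $p\ge1$, the MD of $Q$ is $\rho(Q)=\mu_Q+\gamma\sigma_Q$, where $\mu_Q=Qx$ and $\sigma_Q=(Q|x-\mu_Q|^p)^{1/p}$.
\end{definition}
Fix any $\bar\gamma\ge\gamma$ and take the radius
\[
\varepsilon^M(t,s)=M\sqrt{L'_t/s}+\bar\gamma M\Bigl[(p+1)\sqrt{L'_t/(2s)}\Bigr]^{1/p}.
\]
Put $D=2M[1+\bar\gamma(p+1)^{1/p}]$ and $\sigma_*=\sigma_{P_*}$.

\begin{theorem}\label{thm:md}
Let $u_k=(D/\Delta_k)^{2p}L'_n$ and $n>K$. If $\sigma_*>0$, then
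\[
R_n\le M\Bigl[1+\gamma(p+1)\Bigl(\frac M{\sigma_*}\Bigr)^{p-1}\Bigr]\Bigl(\frac{U_n}n+\frac1{\sqrt{2n}}\Bigr)=O\Bigl(\frac1{\sqrt n}\Bigr).
\]
If $\sigma_*=0$, then
\[
R_n\le\frac{MU_n}n+\gamma M\Bigl[\frac{(p+1)U_n}{n}\Bigr]^{1/p}=O\Bigl(\Bigl(\frac{\log n}n\Bigr)^{1/p}\Bigr).
\]
\end{theorem}

\subsection{Shortfall risk}

\begin{definition}
For a convex function $l:\mathbb R\to\mathbb R$, the shortfall risk of $Q$ is
\[
\rho(Q)=\inf\{\kappa\in\mathbb R:\ Q\,l(x-\kappa)\le0\}.
\]
\end{definition}
We use the following part of the hypotheses of XHY.
\begin{assumption}\label{as:loss}
We have $l(0)=0$, $l(M)\le M_l$, and $l'\ge m_l>0$ on $[-M,M]$.
\end{assumption}
Fix any $M_G\ge1/m_l$ and take the radius $\varepsilon^S(t,s)=2M_lM_G\sqrt{L'_t/(2s)}$.

\begin{theorem}\label{thm:sf}
Let $u_k=9M_l^2M_G^2L'_n/(2\Delta_k^2)$. Under Assumption \ref{as:loss}, for every $n>K$,
\[
R_n\le\frac{M_l}{m_l}\Bigl(\frac{U_n}n+\frac1{\sqrt{2n}}\Bigr)=O\Bigl(\frac1{\sqrt n}\Bigr).
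\]
\end{theorem}

\subsection{Discussion}

We now compare these statements with Theorems 1--3 of XHY. The proofs do not depend on this subsection.

\paragraph{CVaR.}
Theorem \ref{thm:cvar} implies the original inequality with its constants. That bound has the form $(1-4\delta/n)V+(4\delta/n)W$, where $W\ge M$ and, after nonnegative terms are dropped,
\[
V\ge\frac\beta n\sum_{k\ne *}\frac{2A^2L_n(M+\Delta_k)}{(\Delta_k-\zeta)^2},\qquad \zeta=\frac{4\beta\delta M}{n^2K}.
\]
It presupposes $n\ge4\delta$. This can fail only for $n=3$, and then the printed bound tends to $-\infty$ as $m$ grows. Since $R_n\le M$, it is enough to check that $R_n\le V$.

If $\zeta>\Delta_k$ for some $k\ne *$, then $V\ge M$, because $A/\zeta\ge n^2/2$. Otherwise each denominator is at most $\Delta_k^2$, and we use $\Delta_k\le M\le A$. For $n\le4$ this gives $V\ge2L_nM/n\ge M$. For $n\ge5$ we have $7+2\log(n/2)\le2\log(4n^2)\le2L_n$, and hence
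\[
\frac{\beta MU_n}{n}\le\frac\beta n\sum_{k\ne *}\Bigl(\frac{2A^2L_nM}{\Delta_k^2}+\frac{2L_nM^2}{\Delta_k}\Bigr)\le V.
\]

\paragraph{Mean-deviation.}
XHY display a minus sign between the two terms of the radius, but describe and use their sum. That sum is our radius with $\bar\gamma=1$, so their policy is covered unchanged when $\gamma\le1$. Their Lemma 9 omits the factor $\gamma$, and without it the claimed rate is false for large $\gamma$ (Example \ref{ex:narrow}(a)).

Theorem \ref{thm:md} gives $O(\sqrt{\log n/n})$ or better unless $\sigma_*=0$ and $p>2$. In that case the claimed rate is false. The explicit bound of XHY is $(1+o(1))M\sqrt{L'_n/(2n)}$, so it follows from ours for all large $n$ if $\sigma_*>0$ or $p<2$. It need not hold for every $n>K$, and its constant is too small when $\sigma_*=0$ and $p=2$. Example \ref{ex:md} shows these three failures.

\paragraph{Shortfall.}
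XHY obtain $M_G$ in their Lemma 10 from the lower bound on $l'$, which yields our value $1/m_l$. The wording of that lemma would also permit any bound on $1/P_k\,l'(x-\rho_k)$, but the claimed rate is false under that reading (Example \ref{ex:narrow}(b)). Their explicit bound is
\begin{equation}\label{eq:xhy}
\Bigl(1-\frac\delta n\Bigr)\biggl(\sum_{k\ne *}\frac{8M_l^2M_GL'_n}{nm_l\Delta_k}+2M_lM_G\sqrt{\frac{L'_n}{2T_*(n)}}\biggr)+\frac{\delta M}n.
\end{equation}
Since $T_*(n)\le n$, Theorem \ref{thm:sf} improves its order and implies it for all large $n$. The bound \eqref{eq:xhy} need not hold for every $n>K$ (Example \ref{ex:sf}).

\section{Proofs of the main results}\label{sec:proofs}

Write $\osc f=\sup f-\inf f$ for a function on $[0,M]$. If $\osc f\le1$, the inequality of \citet{hoeffding} states that
\[
\Prob\{|P_{k,s}f-P_kf|>r\}\le2e^{-2sr^2}\qquad(r>0).
\]
For each risk measure we shall attach to every law $P$ at most two \emph{test functions}, each with $\osc f\le1$. They are used only in the analysis, so the player need not know them. Put
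\[
d_P(Q)=\max\{|Qf-Pf|:\ f\text{ is a test function of }P\}.
\]
Call round $t>K$ \emph{good} if $d_{P_k}(P_{k,s})\le r_t(s)$ for all $k$ and all $1\le s<t$.

\begin{lemma}\label{lem:count}
Suppose that in a good round $t\le n$ an arm $k\ne *$ can be selected only if $s_k\le u_k$. Then $\E N\le U_n$.
\end{lemma}
\begin{proof}
Arm $k\ne *$ is pulled once initially and at most $u_k$ times in good rounds. By a union bound, round $t$ fails to be good with probability at most $2Kt\cdot2e^{-L_t}=2\delta/t$. The sum of these bounds over $K<t\le n$ is at most $2\delta\log(n/K)$.
\end{proof}

\begin{lemma}\label{lem:swap}
For every bounded $f$, we have $|Q_nf-P_{*,n}f|\le(N/n)\osc f$. Moreover,
\[
\E\,d_{P_*}(Q_n)\le\frac{\E N}n+\frac1{\sqrt{2n}},
\]
and the last term can be omitted if $P_*$ is a point mass.
\end{lemma}
\begin{proof}
The samples defining $Q_n$ and $P_{*,n}$ share the $n-N$ entries $X_{*,1},\dots,X_{*,n-N}$. This proves the first claim and gives $d_{P_*}(Q_n)\le N/n+d_{P_*}(P_{*,n})$. For each test function, $P_{*,n}f$ has mean $P_*f$ and variance at most $1/(4n)$. Hence $\E\,d_{P_*}(P_{*,n})^2\le1/(2n)$. For a point mass the variances vanish.
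\end{proof}

In a given round $t$, write $e_j=|\rho(P_{j,s_j})-\rho_j|$ for the error of arm $j$ and $\varepsilon_j$ for its radius. If arm $k$ is selected, its index is at most that of the optimal arm, so
\begin{equation}\label{eq:select}
\Delta_k\le(e_k+\varepsilon_k)+(e_*-\varepsilon_*).
\end{equation}

\subsection{Conditional value-at-risk measure}

\step{Step 1: Choosing the test functions.}
Given $P$, choose $\eta\in[0,M]$ with $P\{x>\eta\}\le1-\alpha\le P\{x\ge\eta\}$. Let $w(x)=0$ for $x<\eta$ and $w(x)=\beta$ for $x>\eta$, and choose $w(\eta)\in[0,\beta]$ so that $Pw=1$. For $y\in[0,M]$ define
\[
h_y(x)=y+w(x)(x-y).
\]
Since $0\le w\le\beta$, we have $\osc h_y\le\beta M$. We also have $h_y(x)\le y+\beta(x-y)_+$, with equality when $y=\eta$. Thus $\min_yQh_y\le\rho(Q)\le Qh_\eta$ for every law $Q$. As $Qh_y$ is affine in $y$,
\begin{equation}\label{eq:sandwich}
\min\{Qh_0,Qh_M\}\le\rho(Q)\le Qh_\eta\le\max\{Qh_0,Qh_M\}.
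\end{equation}
For $Q=P$ the slope in $y$ is $1-Pw=0$, so $Ph_y=\rho(P)$ for all $y$. With the test functions $h_0/(\beta M)$ and $h_M/(\beta M)$, it follows that
\[
|\rho(Q)-\rho(P)|\le\beta M\,d_P(Q).
\]

\step{Step 2: Counting the sub-optimal pulls.}
Suppose that $k\ne *$ is selected in a good round $t\le n$. Then $e_j\le\beta Mr_t(s_j)$ for every $j$. In particular $(1-3\delta/t)e_*\le\varepsilon_*$, since $t\ge3$. Together with $e_*\le M$, this gives $e_*-\varepsilon_*\le3M/t\le3M/s_k$. Both $e_k$ and $\varepsilon_k$ are at most $Ar_n(s_k)$. By \eqref{eq:select} and the arithmetic--geometric mean inequality,
\[
\Delta_k\le\sqrt{\frac{2A^2L_n}{s_k}}+\frac{3M}{s_k}\le\frac{\Delta_k}2+\frac{A^2L_n}{\Delta_ks_k}+\frac{3M}{s_k}.
\]
Hence $s_k\le u_k$, and Lemma \ref{lem:count} gives $\E N\le U_n$.

\step{Step 3: Bounding the pseudo regret.}
Take $P=P_*$. By \eqref{eq:sandwich} and Lemma \ref{lem:swap},
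\[
\rho(Q_n)\le Q_nh_\eta\le P_{*,n}h_\eta+\beta MN/n.
\]
Since $\E P_{*,n}h_\eta=\rho_*$, taking expectations proves Theorem \ref{thm:cvar}.\qed

\subsection{Mean-deviation risk measure}

\step{Step 1: Choosing the test functions.}
Take $x/M$ and $|x-\mu_P|^p/M^p$, and write $d=d_P(Q)$. Then $|\mu_Q-\mu_P|\le Md$. The map $z\mapsto z^p$ is $pM^{p-1}$-Lipschitz on $[0,M]$, so moving the center from $\mu_Q$ to $\mu_P$ gives
\begin{equation}\label{eq:moment}
|\sigma_Q^p-\sigma_P^p|\le pM^{p-1}|\mu_Q-\mu_P|+M^pd\le(p+1)M^pd.
\end{equation}
For $a,b\ge0$, both $|a-b|^p$ and $b^{p-1}|a-b|$ are at most $|a^p-b^p|$. Therefore
\begin{align}
|\rho(Q)-\rho(P)|&\le Md+\gamma M[(p+1)d]^{1/p},\label{eq:holder}\\
|\rho(Q)-\rho(P)|&\le M\bigl[1+\gamma(p+1)(M/\sigma_P)^{p-1}\bigr]d\qquad\text{if }\sigma_P>0.\label{eq:lip}
\end{align}

\step{Step 2: Counting the sub-optimal pulls.}
In a good round $t\le n$, \eqref{eq:holder} gives $e_j\le\varepsilon_j$ for every $j$. If $k\ne *$ is selected, then \eqref{eq:select} gives $\Delta_k\le2\varepsilon_k\le D\max\{z,z^{1/p}\}$, where $z=\sqrt{L'_n/s_k}$. Since $\Delta_k\le(1+\gamma)M\le D$, we get $z\ge(\Delta_k/D)^p$. Hence $s_k\le u_k$, and $\E N\le U_n$ by Lemma \ref{lem:count}.

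\step{Step 3: Bounding the pseudo regret.}
Take $P=P_*$ and $Q=Q_n$, and bound $\E d$ by Lemma \ref{lem:swap}. If $\sigma_*>0$, take expectations in \eqref{eq:lip}. If $\sigma_*=0$, then $P_*$ is a point mass, and we apply Jensen's inequality to \eqref{eq:holder}. This proves Theorem \ref{thm:md}.\qed

\subsection{Shortfall risk measure}

\step{Step 1: Choosing the test function.}
The function $\kappa\mapsto Q\,l(x-\kappa)$ is continuous, positive for $\kappa<0$ and nonpositive at $M$. On $[0,M]$ it decreases at rate at least $m_l$, so $\rho(Q)$ is its unique zero there. Put $g(x)=l(x-\rho(P))$. Evaluating at $\kappa=\rho(P)$ and using $Pg=0$, we obtain
\begin{equation}\label{eq:root}
m_l\,|\rho(Q)-\rho(P)|\le|Qg|=|Qg-Pg|.
\end{equation}
By convexity, $\osc g=l(M-\rho(P))-l(-\rho(P))\le l(M)-l(0)\le M_l$. With the single test function $g/M_l$, we have $|\rho(Q)-\rho(P)|\le(M_l/m_l)\,d_P(Q)$.

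\step{Step 2: Counting the sub-optimal pulls.}
In a good round $t\le n$, we have $e_j\le\varepsilon_j/2$ for every $j$. If $k\ne *$ is selected, then \eqref{eq:select} gives $\Delta_k\le3M_lM_G\sqrt{L'_n/(2s_k)}$. Hence $s_k\le u_k$, and $\E N\le U_n$ by Lemma \ref{lem:count}.

\step{Step 3: Bounding the pseudo regret.}
Step 1 gives $R_n\le(M_l/m_l)\,\E\,d_{P_*}(Q_n)$. Lemma \ref{lem:swap} now proves Theorem \ref{thm:sf}.\qed

\section{Concluding remarks}\label{sec:end}

The analysis of RA-LCB reduces to the analysis of sample averages, because the test functions may depend on the unknown laws of the arms. The radius involves only their range. The same three steps apply to any risk measure whose estimation error is controlled by finitely many bounded averages. We have not tried to optimize the dependence on $\alpha$, on $p$ or on the gaps.

\section*{Appendix}

These examples establish the failures listed in the discussion. In all of them $K=2$, $M=1$ and arm 1 is optimal. When the arms are the constants 0 and 1, arm 2 is selected after initialization only if $\varepsilon_2\ge1$, and arm 1 only if $\varepsilon_2\le1+\varepsilon_1$.

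\begin{example}[The MD bound]\label{ex:md}
Let $\gamma=\bar\gamma=1$. Let arm 1 be uniform on $[0,\tau]$ with $0\le\tau\le1/3$, and let arm 2 be the constant 1. Both arms are pulled, so some observation is at distance at least $1/3$ from the sample mean. Hence
\[
R_n\ge n^{-1/p}/3-2\tau.
\]
For $p>2$ and $\tau=0$, this contradicts the rate $O(\sqrt{\log n/n})$. The explicit bound of XHY has that order uniformly in $\tau$. So for $p>2$ and large $n$ it also fails at $\tau=1/n$, where $\sigma_*>0$.

Now let $p=2$ and $\tau=0$. Then $T_2(n)=O(\log n)$. At the last pull of arm 1 we have $\varepsilon_2\le1+o(1)$, which forces $T_2(n)\ge(1-o(1))L'_n$. Thus $R_n\ge(1-o(1))\sqrt{L'_n/n}$, which exceeds their explicit bound for large $n$.
\end{example}

\begin{example}[The shortfall bound]\label{ex:sf}
Let the arms be the constants 0 and 1, and let $l(z)=z+4C(z-1/2)_+^2$. Then $m_l=M_G=\Delta_2=1$ and $M_l=1+C$. For large $n$, choose $C$ so that $\varepsilon^S(n,n)=1/10$. Then $C\to\infty$ as $n\to\infty$.

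We have $T_2(n)\le n/100+1$. At the last pull of arm 1 we have $\varepsilon_2\le1.2$, so $T_2(n)\ge n/200$ for large $n$. Therefore $Q_n\,l(x-1/4)\ge C/800-1/4>0$, and $R_n>1/4$. On the other hand, \eqref{eq:xhy} is at most $0.04+0.11+1/n<1/4$.
\end{example}

\begin{example}[Radii that are too small]\label{ex:narrow}
Let arm 1 be Bernoulli with parameter $\pi$, and let arm 2 be a constant $c>\rho_1$. In each case below we give an integer $s=O(\log n)$ and an event $H$ on which $\rho(P_{1,s})-\varepsilon(n,s)>c$. On $H$, arm 1 is pulled at most $s$ times, so $\rho(Q_n)=c+o(1)$.

We also give a bounded function $g$ with $P_1g=0<g(c)$ such that $\rho(Q_n)\ge\rho_1-b\,(Q_ng)_-$ for a constant $b$. The sum of $g$ over the pulls of arm 1 is a martingale with bounded increments, so $\E(Q_ng)_-=O(n^{-1/2})$. Consequently,
\[
R_n\ge(c-\rho_1-o(1))\,\Prob(H)-O(n^{-1/2}),
\]
and the claimed rate fails whenever $\Prob(H)=\Omega(n^{-1/4})$.

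(a) Consider MD with $p=1$, $\bar\gamma=1$ and $\gamma\ge8$. Take $c=1$ and $\pi=1/(4\gamma)$. The Bernoulli law with parameter $q$ has risk $q+2\gamma q(1-q)$. This function is concave and Lipschitz, and it is smaller at $\pi$ than at 1. So $g(x)=x-\pi$ is suitable.

Let $s$ be the least even integer with $s\ge144L'_n/\gamma^2$, so that $\varepsilon^M(n,s)\le\gamma/4$. Let $H$ be the event that exactly half of the first $s$ costs of arm 1 equal 1. On $H$ we have $\rho(P_{1,s})=(1+\gamma)/2>1+\gamma/4$. Finally,
\[
\Prob(H)\ge\pi^s=\Omega\bigl(n^{-288\log(4\gamma)/\gamma^2}\bigr),
\]
which is $\Omega(n^{-1/4})$ for a sufficiently large fixed $\gamma$.

(b) Consider shortfall risk with $l(z)=z$ for $z\ge0$ and $l(z)=q(e^{z/q}-1)$ for $z<0$, where $0<q\le1/4$. Assumption \ref{as:loss} holds with $M_l=1$. Take $c=1/2$ and $\pi=q/4$. The equation for $\rho_1$ is
\[
(1-\pi)(1-e^{-\rho_1/q})=(1-\rho_1)/4.
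\]
It gives $\rho_1<q$ and $P_1\,l'(x-\rho_1)\ge3/4$. Also $P_2\,l'(x-\rho_2)=1$, so the weaker reading of $M_G$ permits $M_G=2$. By monotonicity and \eqref{eq:root}, the function $g(x)=l(x-\rho_1)$ is suitable.

Let $s=\lceil128L'_n\rceil$, so that $\varepsilon^S(n,s)\le1/4$. Let $H$ be the event that the first $\lceil4qs\rceil$ costs of arm 1 equal 1. Since $l>-q$, on $H$ we have $P_{1,s}\,l(x-3/4)>0$, and hence $\rho(P_{1,s})>3/4$. Finally,
\[
\Prob(H)=\pi^{\lceil4qs\rceil}=\Omega\bigl(n^{-1024q\log(4/q)}\bigr),
\]
which is $\Omega(n^{-1/4})$ for a sufficiently small fixed $q$.
\end{example}

\begin{thebibliography}{99}

\bibitem[Auer et~al.(2002)]{auer}
Auer, P., Cesa-Bianchi, N. and Fischer, P. (2002). Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning} 47, 235--256.

\bibitem[Brown(2007)]{brown}
Brown, D.~B. (2007). Large deviations bounds for estimating conditional value-at-risk. \emph{Operations Research Letters} 35, 722--730.

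\bibitem[Cassel et~al.(2018)]{cassel}
Cassel, A., Mannor, S. and Zeevi, A. (2018). A general framework for bandit problems beyond cumulative objectives. arXiv:1806.01380, revised version.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.

\bibitem[Huber(1964)]{huber}
Huber, P.~J. (1964). Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics} 35, 73--101.

\bibitem[Lai and Robbins(1985)]{lai}
Lai, T.~L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics} 6, 4--22.

\bibitem[Mhammedi et~al.(2020)]{mhammedi}
Mhammedi, Z., Guedj, B. and Williamson, R.~C. (2020). PAC-Bayesian bound for the conditional value at risk. \emph{Advances in Neural Information Processing Systems} 33. arXiv:2006.14763.

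\bibitem[Prashanth and Bhat(2022)]{prashanth}
Prashanth, L.~A. and Bhat, S.~P. (2022). A Wasserstein distance approach for concentration of empirical risk estimates. \emph{Journal of Machine Learning Research} 23. arXiv:1902.10709.

\bibitem[Rockafellar and Uryasev(2002)]{ru}
Rockafellar, R.~T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. \emph{Journal of Banking \& Finance} 26, 1443--1471.

\bibitem[Sani et~al.(2012)]{sani}
Sani, A., Lazaric, A. and Munos, R. (2012). Risk-aversion in multi-armed bandits. \emph{Advances in Neural Information Processing Systems} 25, 3275--3283.

\bibitem[Tan et~al.(2022)]{tan}
Tan, V.~Y.~F., Prashanth, L.~A. and Jagannathan, K. (2022). A survey of risk-aware multi-armed bandits. arXiv:2205.05843.

\bibitem[Thomas and Learned-Miller(2019)]{thomas}
Thomas, P.~S. and Learned-Miller, E. (2019). Concentration inequalities for conditional value at risk. \emph{Proceedings of Machine Learning Research} 97, 6225--6233.

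\bibitem[Xu et~al.(2018)]{xu}
Xu, J., Haskell, W.~B. and Ye, Z. (2018). Index-based policy for risk-averse multi-armed bandit. arXiv:1809.05385.

\bibitem[Zimin et~al.(2014)]{zimin}
Zimin, A., Ibsen-Jensen, R. and Chatterjee, K. (2014). Generalized risk-aversion in stochastic multi-armed bandits. arXiv:1405.0833.

\end{thebibliography}
\end{document}
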